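# Testing for Coefficient Randomness When Every Disturbance Has Its Own Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a random coefficient can be detected in a local-to-unity autoregression when the $T$ disturbance variances are unknown and need not be smooth or persistent. The shocks are independent over time, with bounded eighth moments, uniformly nonsingular covariance matrices and a time-invariant covariance between coefficient and disturbance. From local minima of the residual variance we build a test that is asymptotically valid for all such variance sequences. When the covariance is zero, the test is consistent if the standard deviation of the coefficient is $O(T^{-1/2})$ and of larger order than $T^{-1/2}(\log T)^{-3/4}$. No test improves on this order in the worst case, even with Gaussian shocks. For Gaussian shocks, a known root and variances in a band that shrinks polynomially more slowly than $T^{-1/2}$, we also find the exact limit of the maximin power. It involves one universal constant, defined by Dirichlet eigenvalues associated with the Brownian sheet.

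## 1 Introduction

The object of this paper is the near unit root autoregression with a random coefficient,
$$y_t=(\rho_T+\omega_Tv_t)y_{t-1}+\varepsilon_t,\qquad \rho_T=1+a/T,\qquad t=1,\dots,T,\tag{1}$$
where the shocks are centered and $v_t$ has unit variance. The hypothesis of interest is $H_0:\omega_T=0$. Put $z_t(\rho)=y_t-\rho y_{t-1}$ and $z_t=z_t(\rho_T)$. With $\sigma_t^2=E\varepsilon_t^2$ and $\sigma_{\varepsilon v}=E\varepsilon_tv_t$, the variance of $z_t$ given the past is
$$\sigma_t^2+F(y_{t-1}),\qquad F(y)=2\omega_T\sigma_{\varepsilon v}y+\omega_T^2y^2.\tag{2}$$

Lee (1998) and Nagakura (2009) test for the quadratic term of (2). Nishi (2023) shows that the linear term matters for power and proposes a Wald test for both. Following McCabe and Smith (1998) and Nishi and Kurozumi (2022), he obtains nontrivial power at $\omega_T=c/T^{3/4}$. Akharif and Hallin (2003) derive efficient tests in the stationary case, and Horváth and Trapani (2019) treat stationary and nonstationary roots together. All these tests take $\sigma_t^2$ to be constant.

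Constancy is doubtful for series as long as those in Nishi's application, some of which span a century. Time-varying variances have been allowed in unit root tests (Cavaliere and Taylor, 2007) and in tests for a change in the mean of a random coefficient (Horváth and Trapani, 2023). Those hypotheses concern the conditional mean. Here the signal and the nuisance both enter the conditional variance. We therefore ask whether coefficient randomness can be detected when $\sigma_1^2,\dots,\sigma_T^2$ are $T$ unrelated bounded parameters, and how small it may then be.

Since $y_t$ is of order $\sqrt T$, the size of the signal in (2) is
$$\gamma_T=\sqrt T\,|\omega_T\sigma_{\varepsilon v}|+T\omega_T^2 .$$
Our first result is that the detection boundary is $\gamma_T\asymp(\log T)^{-3/2}$. Under the independence, moment and boundedness conditions of Assumption 1, an explicit test is consistent above this boundary. Below it, no valid test has nontrivial worst-case power, even for Gaussian shocks. In terms of $\omega_T$, the boundary is $T^{-1/2}(\log T)^{-3/4}$ when $\sigma_{\varepsilon v}=0$, and $T^{-1/2}(\log T)^{-3/2}$ when $\sigma_{\varepsilon v}$ is fixed and nonzero. A vanishing signal can thus be separated from arbitrary variance fluctuations of order one.

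Our second result gives the constant. Suppose that the shocks are Gaussian, $\rho_T$ is known, and $|\sigma_t^2-1|\le R_T$, where $R_T\to0$ and $TR_T^2$ grows at least polynomially. The boundary is then $R_T/\log^{3/2}(TR_T^2)$, and we find the limit of the maximin power on it.

The closest methods come from two other literatures. Leverage estimators correlate returns with changes in local variance (Wang and Mykland, 2014; Aït-Sahalia et al., 2017; Chen et al., 2026), and we borrow that device. Work on spatial confounding separates a rough regressor from a smooth nuisance (Datta and Stein, 2025; Huang, 2026). The positive results in both rest on regularity or a stochastic model for the nuisance, which we do not assume. The cube of the logarithm behind our boundary also appears in the small ball probability of the Brownian sheet (Bass, 1988; Talagrand, 1994). Section 4 describes the link, but the proofs do not use those theorems.

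Section 2 introduces the test for known $\rho_T$, and Section 3 removes that assumption. Section 4 gives the power envelope and the lower bound. Section 5 discusses limitations. Proofs are in the appendices.

## 2 The Case of Known $\rho_T$

### 2.1 The effect of time-varying $\sigma_t^2$

All parameters and distributions may depend on $T$ unless stated otherwise. Limits along arbitrary sequences of models therefore give uniform statements.

**Assumption 1.** $y_0=0$. The vectors $(\varepsilon_t,v_t)$ are independent and centered, $Ev_t^2=1$, and $\sigma_{\varepsilon v}$ does not depend on $t$. For a constant $M$ independent of $t$ and $T$,
$$|a|\le M,\qquad T\omega_T^2\le M,\qquad E\varepsilon_t^8+Ev_t^8\le M,\qquad \sigma_t^2-\sigma_{\varepsilon v}^2\ge1/M .$$

Let $W_T$ be Nishi's Wald statistic for the two slopes in the regression of $z_t^2$ on $(1,y_{t-1},y_{t-1}^2)$. His modified statistic $W_T^*$ replaces $z_t^2$ by a multiple of $z_t^2-\hat cz_t$, where $\hat c=\sum z_t(z_t^2-\overline{z^2})/\sum z_t^2$ corrects for skewness.

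**Theorem 1.** *Let Assumption 1 and $H_0$ hold, with $a$ fixed and $\sigma_t^2=g(t/T)$ for a piecewise continuous $g$ that is not almost everywhere constant. Then $W_T$ and $W_T^*$ tend to infinity in probability.*

### 2.2 Removing $\sigma_t^2$ from the limiting null distribution

We measure variances at even dates and ask whether they respond to the shocks at odd dates. Under $H_0$ the two subsamples are independent, whatever the variances and skewnesses.

Let $n=2\lceil\sqrt T\rceil$ and $N=\lceil\frac18\log_5T\rceil$, and let $T_0$ be the largest multiple of $n5^N$ not exceeding $T$. For $k=0,\dots,N$, divide the dates in $(0,T_0]$ into consecutive *cells of level $k$*, of length $n5^k$. A cell $I$ of positive level has five children $I_1,\dots,I_5$, in time order.

Fix a trial root $\rho$. For a cell $J$ of level zero, let $A_J$ be the mean of $z_t^2(\rho)$ over its even dates, and let $\bar A$ be the mean of all the $A_J$. Define
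$$m_I=\min_{J\subseteq I}A_J,\qquad D_I=m_{I_1}-2m_{I_3}+m_{I_5},\qquad \Phi_I=1_{I_4}-1_{I_2}.$$
Let $\tau$ be the smallest integer power of two that is at least $20\bar A$, with $\tau=1$ if $\bar A=0$. With the sum taken over cells of positive level, put
$$w_t=\sum_I\arctan(ND_I/\tau)\,\Phi_I(t),\qquad 
S_T(\rho)=\frac{\max_k\big|\sum_{t\le k,\ t\text{ odd}}w_tz_t(\rho)\big|}{\big(\sum_{t\text{ odd}}w_t^2z_t^2(\rho)\big)^{1/2}},\tag{3}$$
where $0/0=0$. Let $cv_\alpha$ be the upper $\alpha$ quantile of $\sup_{[0,1]}|W|$ for a standard Brownian motion $W$.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Under $H_0$, $P(S_T(\rho_T)>cv_\alpha)=\alpha P(w\ne0)+o(1)$.*

*(b) If $\gamma_T(\log T)^{3/2}\to\infty$, then $S_T(\rho_T)\to\infty$ in probability.*

The minima are the source of the power. A minimum can only rise on passing from a cell to a child, so its increments telescope over the $N$ levels. Most $D_I$ are therefore of order $1/N$ for every variance sequence. Averages would satisfy only Bessel's inequality, which gives $N^{-1/2}$. Each level thus has a signal-to-noise ratio of order $N\gamma_T$, and $N$ orthogonal levels give $N^{3/2}\gamma_T$.

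## 3 The Case of Unknown $\rho_T$

Like Cavanagh, Elliott and Stock (1995) and Nishi (2023), we require rejection at every root in a confidence interval. Our interval can have coverage tending to one, so the significance level need not be split. Let $\hat\rho_T$ be the least squares estimator and
$$\hat S_T=\inf\{S_T(\rho):|\rho-\hat\rho_T|\le T^{-1}\log T\}.$$

**Theorem 3.** *Let Assumption 1 hold. Under $H_0$, $\limsup P(\hat S_T>cv_\alpha)\le\alpha$. If $\gamma_T(\log T)^{3/2}\to\infty$, then $P(\hat S_T>cv_\alpha)\to1$.*

The test requires no knowledge of $M$, $a$, $\sigma_{\varepsilon v}$ or the shock distributions.

## 4 The Maximin Power Envelope

For $n\ge2$, let $\pi$ be a density on $\mathbb R^{n-1}$ with $\sqrt\pi\in H^1$, and let $\mathcal J(\pi)$ be its Fisher information matrix for location. Define
$$\mathcal I(\pi)=\sum_{j,k=1}^{n-1}\frac{\min(j,k)}n\,\mathcal J_{jk}(\pi),\qquad 
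\Lambda_n=\min\{\mathcal I(\pi):\operatorname{supp}\pi\subseteq[-1,1]^{n-1}\}.$$
Thus $\mathcal I(\pi)$ is the information for a shift along the path $(W(j/n))_{j<n}$, averaged over that path. By Rayleigh's principle, $\Lambda_n/8$ is the principal Dirichlet eigenvalue in the cube for the process $u\mapsto(\mathbb W(j/n,u))_{j<n}$, where $\mathbb W$ is a Brownian sheet. The use of such eigenfunctions as least favorable priors is familiar from Bickel (1981).

**Theorem 4.** *The limit $\kappa=\lim_n\Lambda_n/\log^3n$ exists, equals $\inf_{n\ge2}\Lambda_n/\log^3n$, and is positive.*

**Assumption 2.** Assumption 1 holds, $(\varepsilon_t,v_t)$ is jointly normal, $a$ is fixed and known, and $\limsup|\sigma_{\varepsilon v}|<1$. The variances range over all sequences with $|\sigma_t^2-1|\le R_T$, where $R_T\to0$ and $TR_T^2\ge T^{c_0}$ for some $c_0>0$ and all large $T$. The alternative satisfies
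$$\frac{(2\sqrt T\omega_T\sigma_{\varepsilon v},\ T\omega_T^2)}{r_T}\to(\theta_1,\theta_2),\qquad r_T=\frac{R_T}{\log^{3/2}(TR_T^2)} .$$

Consider all tests, possibly randomized, that have level $\alpha\in(0,1)$ for every variance sequence in the band. Let $\Pi_T$ be the supremum over these tests of the smallest power over the band. Let $dJ_a=aJ_a\,dr+dW$ with $J_a(0)=0$, let $Z\sim N(0,1)$ be independent of $J_a$, and put
$$V=\kappa\int_0^1\{\theta_1+2\theta_2J_a(r)\}^2dr .$$

**Theorem 5.** *Let Assumption 2 hold. If $(\theta_1,\theta_2)=0$, then $\Pi_T\to\alpha$. Otherwise*
$$\Pi_T\to P(\sqrt VZ+V/2>k_\alpha),\qquad\text{where}\quad P(\sqrt VZ-V/2>k_\alpha)=\alpha .$$

Nishi's localization is $\omega_T=c(r_T/T)^{1/2}$ and $\sigma_{\varepsilon v}=qr_T^{1/2}$, with $T^{-1/2}$ in place of $r_T$. In these coordinates $V=4\kappa c^2\int_0^1(q+cJ_a)^2$. Power now depends on the slope $F'$ along the path, whereas with a constant variance it depends on the demeaned values of $F$.

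**Corollary 1.** *Let the shocks be Gaussian, with $a$ fixed, $\limsup|\sigma_{\varepsilon v}|<1$ and $\gamma_T(\log T)^{3/2}\to0$. Suppose a test has asymptotic level $\alpha$ uniformly over $|\sigma_t^2-1|\le R$, for some $R\in(0,1)$. Then its power is at most $\alpha+o(1)$ along some variance sequences with $\max_t|\sigma_t^2-1|\to0$.*

This follows from Theorem 5, applied at every level above $\alpha$ with $R_T=\max\{(\gamma_T\log^{3/2}T)^{1/2},1/\log T\}$. Together with Theorem 3, it establishes the detection boundary.

## 5 Conclusion and Discussion

Under Assumption 1, coefficient randomness remains detectable without any smoothness of the disturbance variances. In the uncorrelated case, the detectable order of $\omega_T$ rises from $T^{-3/4}$ to $T^{-1/2}(\log T)^{-3/4}$. Uniform power against smaller alternatives requires further restrictions on the model.

The results are asymptotic. The constants in (3) were chosen for the proofs, $N$ grows very slowly, and we report no simulations. The tests that approach the envelope are randomized and come from a minimax theorem. We have not determined the value of $\kappa$, or the exact envelope for a fixed band or an unknown root. Independence over time is also a substantive restriction, since a leverage effect in $\varepsilon_t$ would itself make variances respond to past shocks.

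## Appendix A: Proofs of Results in Sections 2 and 3

We write $Y_t=y_t/\sqrt T$, let $\mathcal F_t$ be the history at date $t$, and drop the subscript of $\omega_T$ and $\gamma_T$. The symbol $\|\cdot\|_r$ is the $L^r$ norm, and $C$ is a constant independent of $T$. For numbers indexed by cells of positive level, $\langle x_I\rangle=(NT_0)^{-1}\sum_I|I|x_I$ is their length-weighted average.

**Lemma A.1.** *Under Assumption 1:*

*(a) $\|z_t\|_8\le C$ and $\|\max_{s\le k}|y_{t+s}-y_t|\|_8\le C\sqrt k$.*

*(b) For $0<\eta<1/16$, uniformly in $|c_1|+|c_2|=1$,*
$$T^{-1}\sum_{t<T}P(|c_1+c_2Y_t|\le\eta)\le C\sqrt\eta+o(1).$$

**Proof.** We have $\|z_t\|_8\le C(1+\|Y_{t-1}\|_8)$. Burkholder's inequality gives $\|Y_t\|_8^2\le CT^{-1}\sum_{s\le t}(1+\|Y_{s-1}\|_8^2)$, so $\|Y_t\|_8\le C$ by Gronwall's lemma. The maximal form of Burkholder's inequality now gives (a).

If $|c_2|\le\sqrt\eta$, the event in (b) forces $|Y_t|\ge1/(2\sqrt\eta)$, and Markov's inequality applies. Otherwise it forces $|Y_t-x|\le\sqrt\eta$, where $x=-c_1/c_2$. The function $\psi(y)=\{(y-x)^2+\eta\}^{1/2}$ satisfies
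$$|\psi'|\le1,\qquad \psi''(y)\ge(3\sqrt\eta)^{-1}1\{|y-x|\le\sqrt\eta\},\qquad|\psi'''|\le C/\eta .$$
Expand $\psi(Y_t)-\psi(Y_{t-1})$, sum and take expectations. The left side and the first-order terms are bounded by $C$, and the third-order terms by $C/(\eta\sqrt T)$. The conditional variance (2) is at least $1/M$, so the second-order terms give (b). ∎

**Lemma A.2.** *(a) For any nonnegative $A_J$ and any positive $\tau\ge20\bar A$, $\langle1\{N|D_I|\le\tau\}\rangle\ge1/2$.*

*(b) If $|c_I|\le\pi/2$ and $w=\sum c_I\Phi_I$, then $\sum w_t^2\le NT_0$ and $\sum w_t^4\le CN^2T_0$.*

**Proof.** Since $m_{I_i}\ge m_I$, we have $|D_I|\le2\sum_{i=1}^5(m_{I_i}-m_I)$. Hence
$$|I||D_I|\le10\Big(\sum_i|I_i|m_{I_i}-|I|m_I\Big).$$
Summing over cells telescopes and gives $\langle|D_I|\rangle\le10\bar A/N$. Markov's inequality proves (a).

Each $\Phi_I$ has mean zero on $I$ and is constant on its children. For a uniformly chosen date $t$, the levels of $w_t$, from coarse to fine, are therefore $N$ bounded martingale differences. Each has second moment at most $\frac25(\pi/2)^2<1$. Orthogonality and Burkholder's inequality give (b). ∎

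**Proof of Theorem 1.** Each Wald statistic is at least the sum of squares explained by $y_{t-1}-\bar y$ alone, divided by the residual variance. It is invariant to rescaling the dependent variable. Now $\hat c$ and the residual variance are $O_p(1)$, and $\sum(y_{t-1}-\bar y)^2=O_p(T^2)$. For $c=0$ or $c=\hat c$,
$$T^{-3/2}\sum(y_{t-1}-\bar y)(z_t^2-cz_t)=T^{-3/2}\sum y_{t-1}(\sigma_t^2-\overline{\sigma^2})+O_p(T^{-1/2}).$$
The main term is linear in the $\varepsilon_t$. It is asymptotically normal with variance
$$\int_0^1g(u)\Big\{\int_u^1e^{a(r-u)}\big(g(r)-\textstyle\int g\big)dr\Big\}^2du>0 .$$
Both statistics therefore diverge. ∎

**Proof of Theorem 2(a).** Condition on the even-dated disturbances, which fixes $w$. It is constant on cells of level zero, so $w\ne0$ implies $\max w_t^2\le(2/n)\sum_{\rm odd}w_t^2$. With $s^2=\sum_{\rm odd}w_t^2\sigma_t^2$, it follows that
$$s^{-4}\sum_{\rm odd}w_t^4E\varepsilon_t^4\le C/n .$$
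By Chebyshev's inequality the denominator of (3) is $s(1+o_p(1))$. For independent centered summands satisfying Lyapunov's condition, the largest absolute partial sum divided by $s$ converges in law to $\sup|W|$ (Prokhorov, 1956). This holds along every sequence of nonzero weights, hence uniformly in them. Integrating over $w$ proves the claim. ∎

Theorem 2(b) is contained in the next lemma.

**Lemma A.3.** *Under Assumption 1, if $N^{3/2}\gamma\to\infty$, then the infimum of $S_T(\rho)$ over $|\rho-\rho_T|\le2T^{-1}\log T$ tends to infinity in probability.*

**Proof.** Put $d=\rho-\rho_T$. Bounds on terms involving $d$ refer to their supremum over its range. For large $T$ we have $N^{-3/2}\le\gamma\le C$, $\omega^2\le\gamma/T$ and $|I|\le CT^{5/8}$.

*Step 1: expansion of $D_I$.* Let $t_I$ be the left endpoint of $I$ and $y_I=y_{t_I}$. For $t\in I$ put
$$z_t^I=\varepsilon_t+\omega y_Iv_t,\qquad x_t=y_{t-1}-y_I,\qquad x_t^I=\sum_{t_I<s<t}z_s^I .$$
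Then $z_t^2(\rho)=(z_t^I)^2+F'(y_I)x_t^I+q_t$, where
$$q_t=\{2\omega v_tz_t^I-F'(y_I)\}x_t-2dy_{t-1}z_t+\omega^2v_t^2x_t^2+F'(y_I)(x_t-x_t^I)+d^2y_{t-1}^2 .$$
The first term and $y_{t-1}z_t$ are martingale differences. Also $\|F'(y_I)\|_8\le C\gamma/\sqrt T$ and $\|x_t-x_t^I\|_4\le C|I|/\sqrt T$. The mean of $q_t$ over the even dates of a level-zero cell therefore has $L^2$ norm at most
$$C\Big(|\omega|\sqrt{|I|/n}+\frac{\log T}{\sqrt{Tn}}+\frac{\gamma|I|}T+\frac{\log^2T}T\Big)\le CT^{-3/16}\gamma\sqrt{|I|/T}.$$
Taking the maximum over the at most $5^N$ such cells in $I$ costs a factor $CT^{1/16}$.

Let $\Delta_I=\sum_{\rm odd}\Phi_I(t)z_t^I$. Define $D_I^0$ like $D_I$, but from the values $(z_t^I)^2+F'(y_I)x_t^I$, with the odd dates of $I_2\cup I_4$ omitted from the sum $x_t^I$. The omitted terms are constant on each of $I_1,I_3,I_5$, so they pass through the minima. Since a minimum is Lipschitz in the supremum norm,
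$$D_I=D_I^0+F'(y_I)\Delta_I+\Upsilon_I,\qquad\|\Upsilon_I\|_2\le CT^{-1/8}\gamma\sqrt{|I|/T}.\tag{A.1}$$
Let $D_I^{00}$ be computed from $(z_t^I)^2$ alone. Doob's inequality gives $\|D_I^0-D_I^{00}\|_4\le C\gamma\sqrt{|I|/T}$.

*Step 2: a likely event.* Put $\beta_t=\sqrt TF'(y_t)/\gamma$. It has the form $2(c_1+c_2Y_t)$ with $|c_1|+|c_2|=1$. Given $\mathcal F_{t_I}$, the $z_t^I$ are independent, with variances at least $(1+\omega^2y_I^2)/C$ and third absolute moments at most $C(1+\omega^2y_I^2)^{3/2}$. The Berry–Esseen theorem gives $P(\Delta_I^2\le\eta^2|I|)\le C\eta+o(1)$, uniformly in $I$. Uniformly in $d$, we also have $1/M-o_p(1)\le\bar A=O_p(1)$.

Fix $\delta>0$. By Lemma A.1 and Markov's inequality, there are $B>1$ and $\eta\in(0,1)$ such that, for large $T$, the following hold with probability at least $1-\delta$:

- $\max|\beta_t|\le B$ and $\langle\Delta_I^2/|I|\rangle\le B$;
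- $\#\{t<T_0:|\beta_t|\le2\eta\}\le T_0/8$ and $\langle1\{\Delta_I^2\le\eta^2|I|\}\rangle\le1/8$;
- for every $d$, $\tau$ belongs to a fixed finite set.

Group the top-level cells into $Q$ consecutive segments of length at most $2T/Q$. By Lemma A.1(a), the largest oscillation of $\beta_t$ on a segment has eighth moment at most $CQ^{-3}$. Fix $Q$ so that this oscillation is at most $\eta^4/(16B^2)$ with probability at least $1-\delta$.

Let $\beta_t^*$ be the value of $\beta$ at the left endpoint of the segment containing $t$, truncated to $[-B,B]$. Write $\beta_I^*$ for its value on $I$, and put $G=\sum_{\rm odd}\beta_t^*w_tz_t(\rho)$. The numerator of (3) is at least $|G|/(2QB)$.

*Step 3: negligible terms.* It suffices to treat each value of $\tau$ in the finite set. Put $\chi(x)=\arctan(Nx/\tau)$, $\Delta_I^\varepsilon=\sum_{\rm odd}\Phi_I(t)\varepsilon_t$ and $H=N^2\gamma\sqrt T$. Because $\sum_{\rm odd}\Phi_I(t)=0$,
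$$G=\sum_I\beta_I^*\{\chi(D_I)-\chi(D_I^0)\}\Delta_I+E_1+E_2+E_3,$$
where
$$\begin{aligned}
E_1&=\sum_I\beta_I^*\chi(D_I)\sum_{\rm odd}\Phi_I(t)(\omega v_t-d)x_t,\\
E_2&=\sum_I\beta_I^*\{\chi(D_I^0)\Delta_I-\chi(D_I^{00})\Delta_I^\varepsilon\},\\
E_3&=\sum_I\beta_I^*\chi(D_I^{00})\Delta_I^\varepsilon .
\end{aligned}$$

The inner sum in $E_1$ has $L^2$ norm at most $C(|\omega||I|+|I|^{3/2}T^{-1}\log T)$. Hence $E_1=O_p(N\sqrt{\gamma T})$.

Neither $D_I^0$ nor $D_I^{00}$ involves the shocks at odd dates of $I_2\cup I_4$. Within a level, the terms of $E_2$ are thus martingale differences. Their $L^2$ norms are at most $C\sqrt{|I|}(N\gamma T^{-3/16}+\sqrt\gamma)$, so $E_2=O_p(N\sqrt{\gamma T})$.

The coefficient of $\varepsilon_t$ in $E_3$ depends only on $\mathcal F_{t-1}$ and the even-dated shocks. Lemma A.2(b) gives $E[E_3^2]\le CNT$. Since $N^{3/2}\gamma\to\infty$, all three terms are $o_p(H)$.

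*Step 4: the signal.* By (A.1),
$$|\chi(D_I)-\chi(D_I^0)-\chi'(D_I)F'(y_I)\Delta_I|\le CN|\Upsilon_I|+CN^2F'(y_I)^2\Delta_I^2 .$$
After multiplication by $|\Delta_I|$ and summation, the right side is $O_p(HT^{-1/8})$. Therefore
$$G=\frac{HT_0}{\tau T}\Big\langle\beta_I^*\beta_{t_I}\frac{\Delta_I^2/|I|}{1+(ND_I/\tau)^2}\Big\rangle+o_p(H).$$
On the event of Step 2, Lemma A.2(a) shows that cells of total weight at least $1/4$ satisfy $N|D_I|\le\tau$, $|\beta_I^*|>\eta$ and $\Delta_I^2>\eta^2|I|$. With $\beta_{t_I}$ replaced by $\beta_I^*$, the average is thus at least $\eta^4/8$. The replacement changes it by at most $\eta^4/16$.

Finally, the Cauchy–Schwarz inequality and Lemma A.2(b) give $\sum w_t^2z_t^2(\rho)=O_p(NT)$. Since $H/\sqrt{NT}=N^{3/2}\gamma\to\infty$ and $\delta$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 3.** We have $\sum y_{t-1}z_t=O_p(T)$. Lemma A.1(b) with $c_1=0$ bounds $T^{-2}\sum y_{t-1}^2$ away from zero in probability. Hence $T(\hat\rho_T-\rho_T)=O_p(1)$. With probability tending to one, the interval defining $\hat S_T$ contains $\rho_T$ and lies in the range of Lemma A.3. Theorem 2(a) and that lemma give the two claims. ∎

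## Appendix B: Proofs of Results in Section 4

Vectors in $\mathbb R^{n-1}$ are given an extra coordinate $x_0=0$ when convenient. The letters $n$ and $N$ are redefined in each proof.

**Proof of Theorem 4.** Let $\zeta$ have the minimizing density for $\Lambda_n$. Independently, let $\zeta^{(0)},\dots,\zeta^{(n-1)}$ be independent with the minimizing density for $\Lambda_m$. For $0<r<1$, set
$$x_{im+j}=r\zeta_i+(1-r)\zeta^{(i)}_j,\qquad0\le i<n,\quad0\le j<m .$$
This is a linear bijection, and $x$ lies in the cube. Shifting $x$ by a Brownian path shifts $r\zeta$ by its values at the points $i/n$. It shifts $(1-r)\zeta^{(i)}$ by increments within an interval of length $1/n$. The law of $x$ thus has $\mathcal I=\Lambda_n/r^2+\Lambda_m/(1-r)^2$. Minimizing in $r$ gives
$$\Lambda_{nm}^{1/3}\le\Lambda_n^{1/3}+\Lambda_m^{1/3}.$$

Marginalization reduces Fisher information, so $n\Lambda_n$ is nondecreasing. Fix $p,m_0\ge2$. Every large $n$ satisfies $n\le mp^k\le(1+1/m_0)n$ for some $k$ and some $m\in[m_0,m_0p]$. Then
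$$\Lambda_n^{1/3}\le(1+1/m_0)^{1/3}(\Lambda_m^{1/3}+k\Lambda_p^{1/3}).$$
Letting $n$ and then $m_0$ grow gives $\limsup\Lambda_n/\log^3n\le\Lambda_p/\log^3p$. The limit therefore exists and equals the infimum.

For positivity, take $n=5^N$. Treat each index $j=0,\dots,n-1$ as a level-zero cell with $A_j=1+x_j$, and define $w_j(x)$ by (3) with $\tau=40$. Put $\partial^{(j)}=\partial_j+\dots+\partial_{n-1}$. Whenever $\Phi_I(j)\ne0$, we have $\partial^{(j)}D_I=\Phi_I(j)$. Lemma A.2 gives, throughout the cube,
$$\frac1n\sum_j\partial^{(j)}w_j\ge\frac25\cdot\frac{N^2}{40}\cdot\frac14,\qquad\frac1n\sum_jw_j^2\le N .$$
Integration by parts against $\pi$ and the Cauchy–Schwarz inequality yield $N^2/400\le\{N\mathcal I(\pi)\}^{1/2}$. Hence $\Lambda_n\ge N^3/400^2$. ∎

For Theorem 5, write $R=R_T$ and $F(y)=r_Tf_T(y/\sqrt T)$. The coefficients of $f_T$ converge to those of $f(x)=\theta_1x+\theta_2x^2$. Under Assumption 2 the data can be generated as
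$$z_t=\{\sigma_t^2+F(y_{t-1})\}^{1/2}\nu_t,$$
with independent standard normal $\nu_t$.

We will modify this recursion in two ways. First, $\max_t|F(y_t)|=o_p(R)$, so truncations at distances of order $R$ are inactive with probability tending to one. Second, consider two Gaussian recursions with conditional variances in $[1/2,2]$. Their Kullback–Leibler divergence is at most $C$ times the sum of the expected squared differences of those variances. If this sum tends to zero, so does their total variation distance. In the modified models, Lemma A.1(a) holds for moments of every order.

**Proof of Theorem 5: upper bound on power.**

*Step 1: the prior.* Fix $p\ge2$ and $\delta\in(0,1)$. Scale the minimizer for $\Lambda_p$ by $1-\delta$, and add independent logistic noise of small scale to each coordinate. The resulting density $\pi$ has $\mathcal I(\pi)\le\Lambda_p/(1-\delta)^2$. The first three derivatives of $\ell=\log\pi$ are bounded.

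Let $n_0=\lceil R^{-2}\rceil$ and $N=\lceil\log_p(T/n_0)\rceil$. Use the cells of lengths $n_0p^k$, $0\le k\le N$, that meet $(0,T]$. Let $j(I,t)\in\{0,\dots,p-1\}$ index the child of $I$ containing $t$. Attach independent $\zeta_I\sim\pi$ to the cells of positive level and put
$$\sigma_t^2(\zeta)=1+\frac RN\sum_{I\ni t}\zeta_{I,j(I,t)} .$$
By Chernoff's bound, the logistic scale can be fixed so that a sum of at most $N$ noise terms exceeds $\delta N$ in absolute value with probability at most $2(2p)^{-N}$. There are at most $p^N$ level-zero cells. Thus $\sigma^2(\zeta)$ lies in the band with probability tending to one.

Let $[\cdot]$ denote truncation to $[1-2R,1+2R]$, and let $t^-$ be the left endpoint of the level-zero cell containing $t$. Under $P$, give $z_t$ the conditional variance $[\sigma_t^2(\zeta)]$. Under $Q$, give it $[\sigma_t^2(\zeta)+F(y_{t^-})]$. Replacing $y_{t-1}$ by $y_{t^-}$ costs a divergence of at most $Cr_T^2n_0\to0$. Every test $\phi$ in the definition of $\Pi_T$ therefore has $E_P\phi\le\alpha+o(1)$, and its smallest power is at most $E_Q\phi+o(1)$.

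*Step 2: the likelihood ratio.* Let $t_{I,j}$ be the left endpoint of child $j$ of $I$, capped at $T$. Define
$$h_{I,j}=\frac NR\{F(y_{t_{I,j}})-F(y_{t_{I,0}})\}=\frac{c_T}{\sqrt N}\{f_T(Y_{t_{I,j}})-f_T(Y_{t_{I,0}})\},$$
where $c_T\to(\log p)^{-3/2}$. Telescoping gives $\sigma_t^2(\zeta)+F(y_{t^-})=\sigma_t^2(\zeta+h)$.

Put $\vartheta=\zeta$ under $P$ and $\vartheta=\zeta+h$ under $Q$. For fixed data this change of variables is a translation. The likelihood ratio for $(\vartheta,y)$ is therefore
$$\mathcal L_T=\prod_I\frac{\pi(\vartheta_I-h_I)}{\pi(\vartheta_I)} .$$
Under $P$, $E\sum|h_I|^2\le C$ and $E\sum|h_I|^3\le CN^{-3/2}$. Hence
$$\log\mathcal L_T=-\sum h_I'\nabla\ell(\vartheta_I)+\tfrac12\sum h_I'\nabla^2\ell(\vartheta_I)h_I+o_p(1).\tag{B.1}$$

*Step 3: decoupling $h$ from $\vartheta$.* Generate $Y^\circ$ from the same $\nu_t$ with unit variances, and define $h^\circ$ from it. Both are independent of $\vartheta$. Since $E\sum|h_I-h_I^\circ|^2\le CR^2$, we may replace $h$ by $h^\circ$ in the quadratic term of (B.1).

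Up to sign, the same replacement changes the linear term by $c_T\sum_t\Gamma_td_t$. Here $d_t$ is the first difference of $f_T(Y_t)-f_T(Y_t^\circ)$, and
$$\Gamma_t=N^{-1/2}\sum_{I\ni t}\ \sum_{j>j(I,t)}\partial_j\ell(\vartheta_I).$$
The outer summands are independent, centered and bounded, so $E\Gamma_t^2\le C$. Given $\vartheta$, $d_t$ is a martingale difference of $L^2$ norm at most $CR/\sqrt T$, plus a drift of $L^2$ norm at most $CR/T$. The change is thus $O_p(R)$.

*Step 4: the limit.* On a complete cell, the increments of $f_T(Y^\circ)$ equal $f_T'(Y^\circ_{t_{I,0}})$ times partial sums of $\nu_t/\sqrt T$, up to $O(|I|/T)$ in $L^4$. Those partial sums have covariances $(|I|/T)\min(j,k)/p$ and are independent of earlier cells. Summing over one level gives
$$N\sum_{I\text{ in the level}}h_I^{\circ\prime}\mathcal J(\pi)h_I^\circ=c_T^2\,\mathcal I(\pi)\,\frac1T\sum_tf_T'(Y_t^\circ)^2+O_{L^1}\big(\sqrt{|I|/T}\big).$$
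The error includes the incomplete last cell, and the errors have a bounded sum over levels. Hence
$$\sum_Ih_I^{\circ\prime}\mathcal J(\pi)h_I^\circ\Rightarrow V_\pi=\frac{\mathcal I(\pi)}{\log^3p}\int_0^1f'(J_a)^2 .$$
Given $Y^\circ$, apply Lyapunov's theorem to the linear term of (B.1) and Chebyshev's inequality to the quadratic term, using $E\nabla^2\ell=-\mathcal J(\pi)$. This gives $\mathcal L_T\Rightarrow\mathcal L=\exp(\sqrt{V_\pi}Z-V_\pi/2)$.

For every $k\ge0$, $E_Q\phi\le kE_P\phi+1-E_P\min(\mathcal L_T,k)$. Since $E\mathcal L=1$,
$$\limsup\Pi_T\le\inf_k\{k\alpha+E(\mathcal L-k)^+\}.$$
This is the Neyman–Pearson power for $(J_a,Z)$ against $(J_a,Z+\sqrt{V_\pi})$. It is continuous and nondecreasing in the factor $\mathcal I(\pi)/\log^3p$. Let $\delta\to0$ and $p\to\infty$, and use Theorem 4. When $\theta=0$, the constant test $\phi=\alpha$ attains the bound. ∎

Attaining the bound for $\theta\ne0$ takes two lemmas. The first converts squared observations into a variance measurement whose error law does not depend on the signal. The use of a signed kernel for such a reduction is in the spirit of Lou, Bresler and Pananjady (2024).

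**Lemma B.1.** *Fix $k\ge1$, and let $\varphi$ be the logistic density with scale $\eta\le1$. Let $A_1,\dots,A_m$ be independent with means $\mu_i+s$, where $|\mu_i|\le1$. Put*
$$x_0=\bar\mu+s,\qquad\varrho=|\bar A-x_0|+|A-x_0\mathbf 1|/m .$$
*If $\eta\sqrt m\ge C_k$, there is a randomized statistic $X$, whose construction uses only $(A,\eta,k)$, with the following property. The law of $X-x_0$ is within $C_kE(\varrho/\eta)^{k+1}$, in total variation, of a density $\tilde\varphi\le2\varphi$ that depends only on $(\mu,\eta,k)$.*

**Proof.** Let $s_i(A)$ be the average of all products of $i$ distinct coordinates of $A$, and set
$$\mathcal K_x(u)=\sum_{i=0}^k\frac{(-1)^i}{i!}\varphi^{(i)}(u-x)\,s_i(A-x\mathbf 1).$$
This function integrates to one. Draw $X$ from $\mathcal K_{\bar A}$ if it is nonnegative, and put $X=0$ otherwise.

Newton's identities give $|s_i(v)|\le C(|\bar v|+|v|/m)^i$ for $v\in\mathbb R^m$. Thus $|s_i(A-x\mathbf 1)|\le C\varrho^i$ for $x$ between $\bar A$ and $x_0$. Also $|\varphi^{(i)}|\le C\eta^{-i}\varphi$. Nonnegativity can fail only if $\varrho/\eta$ exceeds a positive constant, and then $1+\int|\mathcal K_{\bar A}|\le C(\varrho/\eta)^{k+1}$.

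Since $\partial_xs_i(A-x\mathbf 1)=-is_{i-1}(A-x\mathbf 1)$, differentiation telescopes:
$$\partial_x\mathcal K_x(u)=\frac{(-1)^{k+1}}{k!}\varphi^{(k+1)}(u-x)\,s_k(A-x\mathbf 1).$$
Hence $\int|\mathcal K_{\bar A}-\mathcal K_{x_0}|\le C(\varrho/\eta)^{k+1}$. By independence, $E\mathcal K_{x_0}(u)=\tilde\varphi(u-x_0)$, where
$$\tilde\varphi=\sum_{i=0}^k\frac{(-1)^i}{i!}s_i(\mu-\bar\mu\mathbf 1)\varphi^{(i)} .$$
Finally $|s_i(\mu-\bar\mu\mathbf 1)|\le Cm^{-i/2}$, so $|\tilde\varphi-\varphi|\le\varphi$. ∎

The second lemma provides one weight function that works for every variance sequence. It uses the duality between least Fisher information and minimax scores that goes back to Huber (1964).

Let $n=2^N$ and $0<\delta<1/10$. Define $L$ on $\mathbb R^{n-1}$ by $(L\xi)_k=n^{-1/2}\sum_{j\le k}\xi_j$. For each of the $n-1$ dyadic intervals $I=[i,i+2^k)\subseteq[0,n)$ with $k\ge1$, set
$$(H^{-1}u)_I=(N/\delta)(u_{i+2^{k-1}}-u_i).$$
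This map is invertible: $(Hg)_j$ is $\delta/N$ times the sum of $g_I$ over the intervals whose right half contains $j$. Put $\Xi=H^{-1}L$. Summing over levels gives
$$\|\Xi\|_{\rm HS}^2=N^3/(2\delta^2)\le C_\delta\Lambda_n,\qquad\|\Xi\|_{\rm op}^2\le N^2/\delta^2=o(\Lambda_n),\tag{B.2}$$
where we used Theorem 4. Let $G$ be standard normal in $\mathbb R^{n-1}$, and put $\Theta=\Xi'G/\sqrt{\Lambda_n}$.

**Lemma B.2.** *There is a constant $B=B(\delta)$ such that, for all large $N$, some measurable $w:\mathbb R^{n-1}\to\mathbf 1^\perp$ satisfies $|w|\le B$ and*
$$\Psi(w,g):=2E[\Theta'w(g+HG)]-E|w(g+HG)|^2\ge1-9\delta\quad\text{whenever }|g|_\infty\le1+\delta .$$

**Proof.** Let $g$ have any prior on this cube, independent of $G$, and let $\tilde\pi$ be the density of $x=g+HG$. For $w^*(x)=E[\Theta\mid x]$, the Gaussian score identity gives $E|w^*|^2=\mathcal I(\tilde\pi)/\Lambda_n$.

The coordinates of $HG$ have variance at most $\delta^2/N$. Hence $P(|x|_\infty>1+3\delta)\le2^{N+1}e^{-2N}$. Multiply $\sqrt{\tilde\pi}$ by a function of $|x|_\infty$ that falls linearly from one to zero between $1+3\delta$ and $1+4\delta$. Since $|L'\nabla|x|_\infty|\le1$ almost everywhere, the definition of $\Lambda_n$ gives
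$$\frac{(1-o(1))\sqrt{\Lambda_n}}{1+4\delta}\le\sqrt{\mathcal I(\tilde\pi)}+\frac2\delta .$$
So $E|w^*|^2\ge1-8\delta$ for large $N$, uniformly in the prior.

Let $w$ be the projection on $\mathbf 1^\perp$ of $E[\Theta1\{|\Theta|\le B\}\mid x]$. By (B.2), $E|w-w^*|^2\le C_\delta/B^2+o(1)$, which is at most $\delta$ for large $B$ and $N$. The prior mean of $\Psi(w,g)$ equals $E|w^*|^2-E|w-w^*|^2\ge1-9\delta$.

The admissible functions $w$ form a convex, weakly compact subset of $L^2$ of the law of $HG$. On this set the prior mean of $\Psi$ is concave and norm continuous, hence weakly upper semicontinuous. It is linear and weakly continuous in the prior. Under these conditions the maximum over $w$ and the infimum over priors can be interchanged (Sion, 1958), which proves the lemma. ∎

**Proof of Theorem 5: attainability.** Let $\theta\ne0$ and fix $\delta\in(0,1/10)$. All estimates below are uniform over the band.

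*Step 1: the test.* Put $\mathcal T=TR^2$, $m=\lceil R^{-2}\mathcal T^\delta\rceil$ and $l=\lceil R^{-2}\mathcal T^{2\delta}\rceil$. Let $n=2^N$ be the largest power of two not exceeding $\mathcal T^{1-3\delta}$. Form $K=\lfloor T/(nl)\rfloor\to\infty$ consecutive blocks. Each consists of $n$ pieces of length $l$, numbered from zero. Call the first $m$ dates of a piece its *measurement dates*.

In block $b$, define two vectors indexed by $j=1,\dots,n-1$:

- $X_{b,j}$ is the statistic of Lemma B.1, with $\eta=\mathcal T^{-\delta/4}$ and a fixed $k\ge8/(c_0\delta)$, computed from $(z_t^2-1)/R$ at the measurement dates of piece $j$;
- $\hat\xi_{b,j}$ is $(l-m)^{-1/2}$ times the sum of $z_t$ over the other dates of piece $j-1$.

Let $\bar w(x)=Ew(x+HG)$, with $w$ from Lemma B.2. Let $Y_{(b)}$ be the value of $Y$ at the left endpoint of block $b$. With auxiliary independent standard normal variables $G_b^0$, put
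$$Z_b=\frac{\bar w(X_b)'\hat\xi_b+\sqrt\delta\,G_b^0}{(|\bar w(X_b)|^2+\delta)^{1/2}},\qquad\lambda_b=\sqrt{\kappa/K}\,f'(Y_{(b)}).$$
For a fixed $\alpha'<\alpha$, reject when $\sum_b(\lambda_bZ_b-\lambda_b^2/2)>k_{\alpha'}$.

*Step 2: reduction to additive noise.* Work under the alternative. Truncate $F$ at $\pm\delta R/2$, and at measurement dates evaluate it at the left endpoint of the piece. The second change costs a divergence of at most $Cr_T^2m^2/l\to0$.

Lemma B.1 now applies in each piece, conditionally on the past, with $\|\varrho\|_{k+1}\le C\mathcal T^{-\delta/2}$. Its error is $O(T^{-2})$. Couple each measurement error in turn with a variable $e_{b,j}$ of density $\tilde\varphi$ that is independent of everything before its piece. With probability tending to one, all these couplings succeed, the truncation is inactive, and every $|e_{b,j}|\le\delta/2$. On that event,
$$X_b=g_b+u_b,\qquad|g_b|_\infty\le1+\delta .$$
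Here $u_{b,j}$ is the increment of $F(y)/R$ from the start of the block to the start of piece $j$. The number $g_{b,j}$ is the sum of three terms: $e_{b,j}$, the mean of $(\sigma_t^2-1)/R$ over the measurement dates, and the truncated $F(y)/R$ at the start of the block.

Let $\mathcal H_b$ be generated by the history before block $b$ and by $e_b$. Then $g_b$ is $\mathcal H_b$-measurable. Each $\nu_t$ at a non-measurement date of the block is independent of $\mathcal H_b$ and its own past, taken jointly.

Define $\xi_b$ like $\hat\xi_b$, with $\nu_t$ in place of $z_t$. Given $\mathcal H_b$, it is standard normal. The difference $\hat\xi_b-\xi_b$ is conditionally centered, with a diagonal covariance matrix whose entries are at most $CR^2$.

*Step 3: expansion of $Z_b$.* Put $h_b=H^{-1}u_b$. Its coordinates are increments of $f_T(Y)$, multiplied by $Nr_T/(\delta R)=O(N^{-1/2})$. Over a span of $s$ pieces, such an increment equals $f'(Y_{(b)})(Kn)^{-1/2}$ times the corresponding sum of $\xi_{b,j}$, up to $o(\sqrt{s/(Kn)})$ in $L^2$. This holds because $R$, $m/l$ and $1/K$ tend to zero. Summing squares over the $N$ levels gives $\||h_b|\|_4\le CK^{-1/2}$ and
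$$h_b=c_T\lambda_b\,\Xi\xi_b/\sqrt{\Lambda_n}+o_{L^2}(K^{-1/2}),\qquad c_T=\frac{r_T}R\sqrt{\frac{\Lambda_n}\kappa}\to(1-3\delta)^{3/2}.\tag{B.3}$$
In particular, $\max_b|h_b|\le1$ with probability tending to one. We restrict the error bounds to this event and that of Step 2.

The Gaussian shift formula gives
$$\bar w(X_b)=E_G\big[w(g_b+HG)\,e^{h_b'G-|h_b|^2/2}\big].$$
For $|h|\le1$, the $L^2(G)$ norm of $e^{h'G-|h|^2/2}-1-h'G$ is at most $|h|^2$. Let $U_b=E_G[w(g_b+HG)G']$. Bessel's inequality gives $\|U_b\|_{\rm HS}\le B$. By the Cauchy–Schwarz inequality in $G$, the remainder $q_b=\bar w(X_b)-\bar w(g_b)-U_bh_b$ satisfies
$$|q_b|\le B|h_b|^2,\qquad|q_b'\hat\xi_b|\le|h_b|^2\{E_G(w(g_b+HG)'\hat\xi_b)^2\}^{1/2}.$$
The last factor is bounded in $L^2$ by Step 2, so $q_b'\hat\xi_b=O_{L^1}(1/K)$.

Step 2 also gives $\||U_b'\hat\xi_b|\|_2\le C$ and $\||U_b'(\hat\xi_b-\xi_b)|\|_2\le CR$. By (B.2), $\|U_b\Xi\|_{\rm HS}=o(\sqrt{\Lambda_n})$. The Gaussian quadratic form $\xi_b'U_b\Xi\xi_b/\sqrt{\Lambda_n}$ is therefore within $o(1)$, in conditional $L^2$, of its mean
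$$\mu_b=E_G[\Theta'w(g_b+HG)],$$
which is bounded. Combining these facts with (B.3),
$$\begin{aligned}
\bar w(X_b)'\hat\xi_b&=\bar w(g_b)'\hat\xi_b+c_T\lambda_b\mu_b+o_{L^1}(K^{-1/2}),\\
|\bar w(X_b)-\bar w(g_b)|&=o_{L^2}(K^{-1/2}).
\end{aligned}$$

Let $Z_b^\circ$ be $Z_b$ with $(g_b,\xi_b)$ in place of $(X_b,\hat\xi_b)$. Replacing $\hat\xi_b$ by $\xi_b$ in the leading term contributes martingale differences of size $O(R)$. Since $\max_b|\lambda_b|=O_p(K^{-1/2})$, we obtain
$$\sum_b\lambda_bZ_b=\sum_b\lambda_bZ_b^\circ+c_T\sum_b\frac{\lambda_b^2\mu_b}{(|\bar w(g_b)|^2+\delta)^{1/2}}+o_p(1).\tag{B.4}$$
Lemma B.2 and Jensen's inequality give
$$2\mu_b\ge(|\bar w(g_b)|^2+\delta)+(1-10\delta).$$
By the arithmetic–geometric mean inequality, the drift in (B.4) is at least $c_T\sqrt{1-10\delta}\sum_b\lambda_b^2$.

*Step 4: size and power.* Since $\bar w\perp\mathbf 1$, the pairs $(Z_b^\circ,\mathbf 1'\xi_b/\sqrt{n-1})$ are independent standard bivariate normal vectors. The dates not used in any $\xi_b$ form a vanishing fraction of the sample, and all conditional variances are $1+O(R)$. Thus, up to $o(1)$ in $L^2$, $Y_{(b)}$ is the discretized Ornstein–Uhlenbeck process driven by the second coordinates of the earlier pairs. Hence
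$$\Big(\sum_b\lambda_bZ_b^\circ,\ \sum_b\lambda_b^2\Big)\Rightarrow(\sqrt VZ,\ V).$$

Under $H_0$ the same argument applies with $u_b=0$ and no drift. The rejection probability then tends to $\alpha'$ uniformly over the band, so the test has level $\alpha$ for large $T$. Under the alternative, (B.4) gives
$$\liminf\Pi_T\ge P\Big(\sqrt VZ+\big\{(1-3\delta)^{3/2}(1-10\delta)^{1/2}-\tfrac12\big\}V>k_{\alpha'}\Big).$$
Because $V>0$ almost surely, the limit distributions are continuous. Letting $\delta\to0$ and $\alpha'\uparrow\alpha$ completes the proof. ∎
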